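\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{innerrestated}{Theorem}
\newenvironment{restated}[1]
  {\renewcommand\theinnerrestated{\ref*{#1}}\begin{innerrestated}[restated]}
  {\end{innerrestated}}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\WC}{W_{\mathcal{C}}}
\newcommand{\pis}{\pi^*}
\newcommand{\pit}{\widetilde{\pi}^*}

\title{LAVA's Validation Bound without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
LAVA \citep{just2023} scores training data by a class-wise Wasserstein distance to a validation set. Its main theorem bounds the validation loss of a Lipschitz model by the training loss, a multiple of this distance, and a remainder governed by a cross-Lipschitz condition on the labels. The original argument uses a case split on the labels, a truncation, and Kantorovich--Rubinstein duality.

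This paper removes all three steps. \textbf{(1)} We prove the theorem as published in two displayed lines, obtaining a two-sided bound with half the remainder. \textbf{(2)} The published condition ranges over all scales, although its notation suggests a single scale. We show that the theorem is false under the single-scale reading, already on six points. \textbf{(3)} We give two sharp single-scale replacements with short proofs. The bound holds with no loss in the constants if the condition is imposed on the optimal coupling. If the original coupling is kept, it holds for finite training sets with the remainder multiplied by the largest class size.
\end{abstract}

\section{Introduction}

Data often has to be valued before anyone has chosen the model that will be trained on it. \citet{just2023} approach this problem by comparing the training distribution $\mu_t$ with a validation distribution $\mu_v$ in the class-wise Wasserstein distance $\WC$ of \citet{alvarez2020}. Their Theorem~1 ties this distance to learning. In the explicit form given in their Appendix~A, it states that the training and validation losses $R_t,R_v$ satisfy
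\begin{equation}\label{eq:lava}
R_v\le R_t+k\eps\,\WC+2kM\delta_{tv}.
\end{equation}
Here $k$ and $\eps$ are Lipschitz constants of the loss and the model, and $M$ bounds the labels and predictions. The labeling functions are assumed to be $(\eps_{tv},\delta_{tv})$-probabilistic cross-Lipschitz under an auxiliary coupling $\pit$.

This assumption can be read in two ways. As printed, its definition requires a probability bound at \emph{every} positive scale. The notation and the surrounding discussion suggest a bound at the \emph{single} scale $\eps_{tv}$, which may well be what was intended. We settle both readings.

\textbf{A short proof of the published theorem.} We prove \eqref{eq:lava} from its printed hypotheses using only the triangle inequality and continuity of measure (Theorem~\ref{thm:main}). The proof halves the remainder, needs no condition on the weight of the label cost, and also covers vector labels.

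\textbf{A counterexample at a single scale.} Our proof uses the quantifier over scales, and no proof can do without it: under the single-scale reading, \eqref{eq:lava} is false (Theorem~\ref{thm:counter}). The example also locates an invalid step in the original argument.

\textbf{Sharp single-scale bounds.} The single-scale statement becomes true when $\pit$ is replaced by the optimal coupling $\pis$ (Theorem~\ref{thm:optimal}). For $\pit$ itself, we find the best coefficient of $\delta_{tv}$ in terms of the largest training class size (Theorem~\ref{thm:finite}).

\section{Bounding Validation Loss via Optimal Transport}\label{sec:bound}

In this section, we recall the setting of \citet{just2023} and state their theorem in a slightly stronger form.

\subsection{The Class-Wise Distance and Its Couplings}\label{sec:setting}

\textbf{Data and losses.} Let $\mu_t,\mu_v$ be Borel probability measures on a separable metric space $(\X,d)$, with Borel labeling functions $f_t,f_v:\X\to\{0,1\}^V$. Fix a norm $|\cdot|$ on $\R^V$ and constants $k,\eps>0$. Throughout, the model $f:\X\to[0,1]^V$ is $\eps$-Lipschitz, and the loss $\mL:\{0,1\}^V\times[0,1]^V\to\R^+$ is $k$-Lipschitz in each argument. Put
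\[
R_t:=\E_{x\sim\mu_t}\,\mL(f_t(x),f(x)),\qquad
R_v:=\E_{x\sim\mu_v}\,\mL(f_v(x),f(x)).
\]
The \emph{label gap} of a training--validation pair and its largest value are
\[
g(x,x'):=|f_t(x)-f_v(x')|,\qquad D:=\sup g.
\]
If $|f_t|,|f_v|\le M$, then $D\le 2M$. The original theorem is the case $V=1$, where $D\le M$ because the labels are nonnegative.

\textbf{Dataset distance.} Write $\Pi(\alpha,\beta)$ for the set of couplings of $\alpha$ and $\beta$, and let $W_d(\alpha,\beta):=\inf_{\gamma\in\Pi(\alpha,\beta)}\E_\gamma d$. For labels $a,b$ of positive probability, let $\mu_t(\cdot|a)$ and $\mu_v(\cdot|b)$ be the feature distributions conditioned on $f_t=a$ and $f_v=b$, respectively. Given a weight $c\ge0$, and with the convention $0\cdot\infty=0$, define
\[
w(x,x'):=W_d\bigl(\mu_t(\cdot|f_t(x)),\,\mu_v(\cdot|f_v(x'))\bigr),\qquad
\WC:=\inf_{\pi\in\Pi(\mu_t,\mu_v)}\E_\pi[d+cw].
\]
Labels are functions of features, so coupling the features is the same as coupling the feature--label pairs.

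\textbf{Two couplings.} The original theorem is stated in terms of a coupling $\pis$ that attains $\WC$, and we fix any such coupling. Let $p_{ab}:=\pis\bigl(f_t(x)=a,\ f_v(x')=b\bigr)$ be the law of its label pair. The auxiliary coupling is
\[
\pit:=\sum_{a,b}p_{ab}\;\mu_t(\cdot|a)\otimes\mu_v(\cdot|b),
\]
where sums over $(a,b)$ always run over the pairs with $p_{ab}>0$. Thus $\pit$ draws a label pair from $p$ and then samples the two classes independently.

\subsection{The Published Bound Follows from the Law of the Label Pair}

We give the two readings of the assumption separate names.

\begin{definition}[Probabilistic cross-Lipschitzness]
A coupling $\pi$ satisfies the \emph{all-scale condition} with parameter $\delta_{tv}$ if
\[
\pi(g>\lambda d)\le\delta_{tv}\quad\text{for all }\lambda>0.
\]
It satisfies the \emph{single-scale condition} with parameters $(\eps_{tv},\delta_{tv})$ if $\pi(g>\eps_{tv}d)\le\delta_{tv}$.
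\end{definition}

The all-scale condition is the definition printed in Appendix~A of \citet{just2023}. They impose it on $\pit$ and also require $\eps_{tv}\le c\eps$.

\begin{theorem}\label{thm:main}
If $\pit$ satisfies the all-scale condition with parameter $\delta_{tv}$, then
\[
|R_v-R_t|\le k\eps\,\WC+kD\,\delta_{tv}.
\]
In particular, \eqref{eq:lava} holds.
\end{theorem}

All proofs appear in Appendix~\ref{app:proofs}. One may always take $\delta_{tv}\le1$, so the version with remainder $\mathcal O(kM)$ in the main text of \citet{just2023} follows too.

The argument has two parts. Along $\pis$, the loss changes by at most $k\eps d+kg$, and the first summand is paid for by $\WC$. The second vanishes unless the labels disagree. Disagreement is equally likely under $\pis$ and $\pit$, and letting $\lambda\downarrow0$ shows that its probability is at most $\delta_{tv}$. In fact, the all-scale condition says precisely that $\pis$ matches different labels with probability at most $\delta_{tv}$.

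\section{Cross-Lipschitzness at a Single Scale}\label{sec:single}

The single-scale condition is weaker, since it tolerates different labels on distant points. In this section, we determine what it implies.

\subsection{Independent Sampling within Classes Breaks the Bound}

\begin{theorem}\label{thm:counter}
For every $n\ge1$ there is an instance with two classes of $n$ points each and $V=k=\eps=c=M=D=1$, in which $\pis$ is unique, $\pit$ satisfies the single-scale condition with parameters $(1,1/n)$, and
\[
R_t=0,\qquad \WC=0,\qquad R_v=1.
\]
\end{theorem}

For this instance \eqref{eq:lava} would read $1\le2/n$, which fails for $n\ge3$. Enlarging the coefficient of $\WC$ does not help. Neither does replacing the remainder by a function of $\delta_{tv}$ that tends to zero with $\delta_{tv}$.

The instance simply swaps the names of the two classes. The distance $\WC$ cannot see this, because it compares labels only through their feature distributions. The single-scale condition barely sees it, because two independent points of a large class are rarely close.

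\textbf{The gap in the original argument.} \citet{just2023} truncate $f_t(x)$ and $f_v(x')$ according to whether the pair $(x,x')$ lies in a certain set, and then apply Kantorovich--Rubinstein duality. The truncated functions depend on both variables, so duality does not apply. In our instance, for the label pair $(0,1)$, this step asserts that two independent uniform points of $\{1,\dots,n\}$ are more than $1$ apart with probability zero. Our proof of Theorem~\ref{thm:main} avoids this step.

\subsection{Recovery of the Bound with Sharp Constants}

The first repair changes only the coupling in the hypothesis.

\begin{theorem}\label{thm:optimal}
If $\pis$ satisfies the single-scale condition with parameters $(\eps_{tv},\delta_{tv})$, where $0<\eps_{tv}\le c\eps$, then
\[
|R_v-R_t|\le k\eps\,\WC+kD\,\delta_{tv}.
\]
\end{theorem}

The key fact is that optimality forces $\E_{\pis}d\le\E_{\pis}w$. Otherwise, rematching the features within each pair of classes would lower the cost. The class-wise part of $\WC$ can therefore pay for the label gap.

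The published hypothesis implies this one, because it gives $\pis(g>0)\le\delta_{tv}$. The converse fails. Take $\X=\{0,1\}$, let $\mu_t$ and $\mu_v$ be the point masses at $0$ and $1$, and put $f=f_t=f_v=\mathrm{id}$, $\mL(y,u)=y+u$, and $k=\eps=c=\eps_{tv}=1$. Then $g=d=w=1$ almost surely. The all-scale condition needs $\delta_{tv}\ge1$, whereas Theorem~\ref{thm:optimal} applies with $\delta_{tv}=0$. Since $R_v-R_t=2=\WC$, the example also shows that the coefficient $k\eps$ is attained.

The second repair keeps $\pit$. It covers finite training sets, the case in which LAVA is run.

\begin{theorem}\label{thm:finite}
Let $\mu_t$ be the empirical measure of a training set with at most $n$ examples in each class. If $\pit$ satisfies the single-scale condition with parameters $(\eps_{tv},\delta_{tv})$, where $0<\eps_{tv}\le c\eps$, then
\[
|R_v-R_t|\le k\eps\,\WC+n\,kD\,\delta_{tv}.
\]
\end{theorem}

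The instance of Theorem~\ref{thm:counter} gives equality for every $n$, so the factor $n$ cannot be lowered. With $\delta_{tv}=1$, the same instance gives equality in Theorems~\ref{thm:main} and~\ref{thm:optimal}.

\section{Related Work}

Bounding a change in loss by integrating along a coupling is standard in domain adaptation. \citet{courty2017} combine it with a probabilistic Lipschitz condition under an optimal coupling, adapting a notion of \citet{urner2011}; inequality \eqref{eq:split} below is their device. The proof of \citet{just2023} opens with the same estimate \eqref{eq:basic} as ours, and also uses the fact that $\pis$ and $\pit$ have the same label law. Our proof replaces everything after that point by one limit.

The closest later work is TimeLAVA \citep{liu2026}, which imposes the single-scale condition on the optimal plan of an unbalanced transport problem. The hypothesis of Theorem~\ref{thm:optimal} is the balanced analogue of theirs. Their derivation reaches the coefficient $k\eps(1+c)$ and absorbs $1+c$ into $\eps$. In the balanced setting, the comparison $\E_{\pis}d\le\E_{\pis}w$ removes this factor. That comparison rests on assembling a coupling from couplings of blocks, a familiar step in hierarchical transport \citep{yurochkin2019,alvarez2022}. Our counterexample exploits the indifference of $\WC$ to label names, which is a design feature of \citet{alvarez2020}. We know of no earlier observation that it refutes the single-scale bound.

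The second theorem of \citet{just2023}, on gradients under entropic regularization, is independent of \eqref{eq:lava}. \citet{kessler2025} give a correction to it.

\section{Discussion and Outlook}

As published, LAVA's validation bound follows from one coupling estimate and one limit. At a single scale, its validity depends on the coupling: it holds for $\pis$ and fails for $\pit$. For finite datasets, Theorem~\ref{thm:optimal} with $\eps_{tv}=c\eps$ has the remainder $kD\,\pis(g>c\eps d)$, which can be read off the transport plan.

Three limitations remain. \textbf{(1)} Theorem~\ref{thm:optimal} uses exact optimality of $\pis$, while implementations usually compute an entropy-regularized plan. \textbf{(2)} The factor $n$ in Theorem~\ref{thm:finite} is a worst case, and geometric assumptions on the classes may reduce it. \textbf{(3)} Our results concern the bound alone and do not assess LAVA's empirical performance.

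\appendix

\section{Restated Theorems and Complete Proofs}\label{app:proofs}

\subsection{Notation and Assumptions}

We work in the setting of Section~\ref{sec:setting}. The model is $\eps$-Lipschitz and the loss is $k$-Lipschitz in each argument. On $\X\times\X$ we have the feature distance $d$, the label gap $g\le D$, and the class distance $w$. Both $g$ and $w$ depend only on the label pair. The coupling $\pis$ minimizes $\E_\pi[d+cw]$, with value $\WC$, and its label pair has law $p$.

\subsection{Proof of the Published Bound}

\begin{restated}{thm:main}
If $\pit(g>\lambda d)\le\delta_{tv}$ for all $\lambda>0$, then $|R_v-R_t|\le k\eps\WC+kD\delta_{tv}$.
\end{restated}

\begin{proof}
Changing one argument of $\mL$ at a time gives
\begin{equation}\label{eq:basic}
|R_v-R_t|\le\E_{\pis}\bigl|\mL(f_v(x'),f(x'))-\mL(f_t(x),f(x))\bigr|
\le k\eps\,\E_{\pis}d+k\,\E_{\pis}g,
\end{equation}
and $\E_{\pis}d\le\WC$. By construction, the label pair has law $p$ under both $\pis$ and $\pit$. The events $\{g>\lambda d\}$ increase to $\{g>0\}$ as $\lambda\downarrow0$. Hence
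\[
\E_{\pis}g\le D\,\pis(g>0)=D\,\pit(g>0)=D\lim_{\lambda\downarrow0}\pit(g>\lambda d)\le D\,\delta_{tv}.\qedhere
\]
\end{proof}

\subsection{Construction of the Counterexample}

\begin{restated}{thm:counter}
For every $n\ge1$ there is an instance with two classes of $n$ points each and $V=k=\eps=c=M=D=1$, in which $\pis$ is unique, $\pit(g>d)=1/n$, $R_t=\WC=0$, and $R_v=1$.
\end{restated}

\begin{proof}
Let $\X=\{1,\dots,2n\}$ with $d(x,x')=|x-x'|$, and let $\mu_t=\mu_v$ be uniform. Put
\[
f(x)=f_t(x)=\mathbf 1[x>n],\qquad f_v=1-f_t,\qquad \mL(y,u)=|y-u|.
\]
Distinct points are at least $1$ apart, so $f$ is $1$-Lipschitz. Also $R_t=0$ and $R_v=1$.

The training class and the validation class containing a point $x$ are the same half of $\X$, so $w(x,x)=0$. The diagonal coupling therefore has cost zero, and every other coupling has $\E\,d>0$. Thus $\WC=0$, the diagonal coupling is the unique $\pis$, and $p_{01}=p_{10}=1/2$.

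Consequently $\pit$ picks one half of $\X$ at random and draws $x,x'$ independently and uniformly from it. Then $g=1$, so $g>d$ exactly when $x=x'$. This has probability $1/n$.
\end{proof}

\subsection{Proofs of the Single-Scale Bounds}

Both proofs use two observations. First, $g\le\eps_{tv}d+D\,\mathbf 1[g>\eps_{tv}d]$ pointwise. Since $\eps_{tv}\le c\eps$, every coupling $\pi$ satisfies
\begin{equation}\label{eq:split}
\E_\pi g\le c\eps\,\E_\pi d+D\,\pi(g>\eps_{tv}d).
\end{equation}

Second, call $\rho=\sum_{a,b}p_{ab}\gamma_{ab}$ a \emph{rematching} if $\gamma_{ab}\in\Pi(\mu_t(\cdot|a),\mu_v(\cdot|b))$ for each $(a,b)$. The marginals of $p$ are the class probabilities, so $\rho\in\Pi(\mu_t,\mu_v)$. Under $\gamma_{ab}$ the label pair equals $(a,b)$, so under $\rho$ it has law $p$. Therefore
\begin{equation}\label{eq:rematch}
\E_\rho g=\E_{\pis}g,\qquad \E_\rho w=\E_{\pis}w,\qquad \inf_\rho\E_\rho d=\E_{\pis}w.
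\end{equation}
The last identity is the definition of $W_d$, applied to each of the finitely many $\gamma_{ab}$ separately.

In both theorems $c>0$, and there is nothing to prove if $\WC=\infty$. We may therefore assume that $\E_{\pis}d$ and $\E_{\pis}w$ are finite.

\begin{restated}{thm:optimal}
If $0<\eps_{tv}\le c\eps$ and $\pis(g>\eps_{tv}d)\le\delta_{tv}$, then $|R_v-R_t|\le k\eps\WC+kD\delta_{tv}$.
\end{restated}

\begin{proof}
Optimality gives $\E_{\pis}[d+cw]\le\E_\rho[d+cw]$ for every rematching $\rho$. By \eqref{eq:rematch}, the terms in $w$ cancel, and the infimum over $\rho$ gives $\E_{\pis}d\le\E_{\pis}w$. Now \eqref{eq:split} with $\pi=\pis$ yields $\E_{\pis}g\le c\eps\,\E_{\pis}w+D\delta_{tv}$. Substituting into \eqref{eq:basic},
\[
|R_v-R_t|\le k\eps\,\E_{\pis}[d+cw]+kD\delta_{tv}=k\eps\WC+kD\delta_{tv}.\qedhere
\]
\end{proof}

\begin{restated}{thm:finite}
Let $\mu_t$ be an empirical measure with at most $n$ examples in each class. If $0<\eps_{tv}\le c\eps$ and $\pit(g>\eps_{tv}d)\le\delta_{tv}$, then $|R_v-R_t|\le k\eps\WC+nkD\delta_{tv}$.
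\end{restated}

\begin{proof}
Let $\rho=\sum_{a,b}p_{ab}\gamma_{ab}$ be a rematching. Each of the finitely many atoms $x$ of $\mu_t(\cdot|a)$ has mass at least $1/n$. Hence, for every Borel set $S\subseteq\X$,
\[
\gamma_{ab}(\{x\}\times S)\le\mu_v(S|b)\le n\,\mu_t(\{x\}|a)\,\mu_v(S|b).
\]
Summing over the atoms, and then over $(a,b)$ with weights $p_{ab}$, gives $\rho\le n\pit$ as measures. By \eqref{eq:rematch} and \eqref{eq:split},
\[
\E_{\pis}g=\E_\rho g\le c\eps\,\E_\rho d+nD\delta_{tv}.
\]
The infimum over $\rho$ gives $\E_{\pis}g\le c\eps\,\E_{\pis}w+nD\delta_{tv}$. Substituting into \eqref{eq:basic} proves the claim.
\end{proof}

\end{document}
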